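# Limits of Conditional $f$-Information Bounds: A Threshold at Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao bound the generalization error by an $f$-information between a loss difference and the bit that selects the training point. We determine how far bounds of this kind can be improved. We first identify the smallest valid bound that can be formed from all $f$-informations and the law of the absolute loss difference. We then compute the best excess risk that it certifies, over all learning algorithms, for estimating the median of an $s$-Hölder density on an interval. The minimax excess risk is of order $1/n$ for every $s$. The best certified rate is $n^{-2/(3-2s)}$ for $s<1/2$ and $1/n$ for $s>1/2$. If the information is measured on the pair of losses, the rate for $s<1/2$ is $n^{-2/(3-s)}$. If it is conditioned on the supersample, as in Wang and Mao's Hellinger and Jensen–Shannon bounds, the rate is $n^{-2/3}$ for every $s$. Their KL bound is therefore rate-optimal within the framework when $s<1/2$, although polynomially far from the truth. Their conditional bounds improve polynomially once the conditioning is dropped.

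## 1 Introduction

Information-theoretic generalization bounds [2, 3] control overfitting by how much a learner reveals about its sample. In the conditional mutual information (CMI) framework [4], each training point is chosen from a pair by a hidden bit, and one measures the information about that bit. Successive refinements let the observer see less: first the hypothesis, then the two losses [4, 5], and finally their difference [6]. Wang and Mao [1] extend the last of these to other $f$-divergences and scale the information by the second moment of the loss difference. Their experiments favor a squared Hellinger bound conditioned on the supersample.

Known lower bounds do not settle the power of this framework. Haghifam et al. [7] treat gradient descent. Attias et al. [8] and Voitovych et al. [9] treat all accurate learners, but their observer sees the hypothesis. The closest work is by Yueksel [10], who proves that accurate proper learners have large loss-difference CMI in dimension $d\gtrsim n$, as anticipated in [1, Section 6]. This defeats bounds scaled by the range of the loss. However, [10, Section 4] also shows that second-moment scaling gives the correct order on average over the hard instances, and this is the scaling used in [1].

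In this work, we prove matching upper and lower bounds that cover every $f$, every such scaling and every learner. They hold for a one-dimensional convex problem, and they are governed by the smoothness of the data. A ripple of wavelength $\delta$ in the density lets an observer of losses locate the hypothesis at scale $\delta$, and that location reveals membership. An $s$-Hölder density allows a ripple of amplitude $\delta^s$. Subtracting an independent ghost loss convolves the ripple with itself and leaves amplitude $\delta^{2s}$. The main difficulty is to show that no learner can cancel what remains.

Our contributions are as follows. 1) We find the smallest $f$-information bound (Theorem 3.1), which removes the oracle terms of [1] and gives optimal constants (Corollary 3.1). 2) We determine the best rate it can certify for median estimation, with a transition at $s=1/2$ (Theorem 4.1). To our knowledge, this is the first polynomial separation between conditional, loss-pair and loss-difference bounds that persists when the learner is optimized for each. 3) We prove a smoothness-dependent tradeoff between accuracy and information for arbitrary learners (Theorem 4.2). 4) We show that the sample median, run on a subsample, attains the tradeoff for $s<1/2$ (Theorem 4.3).

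## 2 Preliminaries

**Notation.** We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $q_X$ for the quantile function of $X$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on the smoothness $s$, and may change from line to line.

**Generalization Error.** A possibly randomized learner $\mathcal A$ maps $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $W$. For a loss $\ell\ge0$, let $L_\mu$ and $L_S$ be the population and empirical risks, and let $\mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_S(W)]$. The empirical measure is $\mu_n$.

**Supersample Setting.** Let $\widetilde Z_i=(\widetilde Z_{i,0},\widetilde Z_{i,1})$, $i\le n$, have i.i.d. entries with law $\mu$, and let $U_i$ be independent fair bits. The training point is $Z_i=\widetilde Z_{i,U_i}$ and the ghost point is $Z_i'=\widetilde Z_{i,1-U_i}$. Put
$$L_{i,j}=\ell(W,\widetilde Z_{i,j}),\qquad \Delta L_i=L_{i,1}-L_{i,0},\qquad \sigma_i=(-1)^{U_i},\qquad G_i=\sigma_i\Delta L_i .$$
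Then $\mathcal E_\mu(\mathcal A)=\frac1n\sum_i\mathbb EG_i$.

**$f$-Information.** For convex $\phi$ with $\phi(1)=0$, let $I_\phi(X;Y)=\mathbb E_{P_XP_Y}\,\phi\big(dP_{X,Y}/d(P_XP_Y)\big)$. Let $\sigma$ be a fair sign, $O$ an observation and $r=\mathbb E[\sigma\mid O]$. The likelihood ratio is then $1+\sigma r$, so
$$I_\phi(O;\sigma)=\mathbb E\,\psi_\phi(|r|),\qquad \psi_\phi(t)=\tfrac12\big(\phi(1+t)+\phi(1-t)\big).\tag{1}$$

**Three Observations.** We consider
$$O_i^{(0)}=(\Delta L_i,\widetilde Z_i),\qquad O_i^{(1)}=(L_{i,0},L_{i,1}),\qquad O_i^{(2)}=\Delta L_i .$$
Level 0 is used in [1, Theorems 3.2–3.3], and level 2 in [1, Theorems 3.1 and 4.1]. Level 1 gives unconditional evaluated CMI. Let
$$r_i^{(k)}=\mathbb E[\sigma_i\mid O_i^{(k)}],\qquad \mathrm{Adv}_k=\frac1n\sum_i\mathbb E|r_i^{(k)}| .$$
Thus $\mathrm{Adv}_k$ is the average advantage of the best membership test at level $k$.

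Suppose that $H(w,z,z')=-H(w,z',z)$ is bounded and that $H_i=H(W,\widetilde Z_{i,0},\widetilde Z_{i,1})$ is a function of $O_i^{(k)}$. Then
$$\mathbb EH(W,Z_i,Z_i')=\mathbb E[\sigma_iH_i]=\mathbb E[r_i^{(k)}H_i].\tag{2}$$

## 3 Conditional $f$-Information Bounds: The Optimal Form

We begin by reducing all choices of $f$ to a single bound.

**Definition 3.1.** An *$f$-information bound* is a map $B(\nu,(x_\phi)_\phi)\in[0,\infty]$, where $\nu$ is a law on $[0,\infty)$ and there is one number $x_\phi$ for each generator $\phi$. It may depend on $n$. It must be nondecreasing in $(x_\phi)_\phi$, and for every learning problem with integrable losses it must satisfy
$$|\mathcal E_\mu(\mathcal A)|\le\frac1n\sum_iB\Big(\mathrm{law}|\Delta L_i|,\ \big(I_\phi(\Delta L_i;U_i)\big)_\phi\Big).$$

Such a bound may combine any number of divergences with any moments or tail probabilities. With $\phi^u(x)=(|x-1|-u)_+$, define
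$$B^\star(\nu,(x_\phi)_\phi)=\int_0^\infty\inf_{u\in[0,1]}\big\{u\,\nu((t,\infty))+x_{\phi^u}\big\}\,dt .$$

**Theorem 3.1.** *$B^\star$ is an $f$-information bound. Let $\sigma$ be a fair sign, $O$ an observation, $r=\mathbb E[\sigma\mid O]$, and $D$ an integrable function of $O$. At the argument $(\mathrm{law}|D|,(I_\phi(O;\sigma))_\phi)$, every $f$-information bound $B$ satisfies*
$$B\ \ge\ B^\star=\int_0^1q_{|D|}(v)\,q_{|r|}(v)\,dv\ \ge\ \max\big\{\mathbb E|Dr|,\ \mathbb E|D|\,\mathbb E|r|\big\}.$$

The proof, in Appendix B, combines the Hardy–Littlewood rearrangement inequality with a learner that memorizes its sample.

Let $B_2^\star$ be the resulting bound on $|\mathcal E_\mu(\mathcal A)|$, and let $B_1^\star$ be the same expression with $I_\phi(L_{i,0},L_{i,1};U_i)$. Let $B_0^\star$ be the disintegrated version, in which both arguments are computed given $\widetilde Z_i$ and the result is averaged. By Theorem 3.1, all three bound $|\mathcal E_\mu(\mathcal A)|$, and no other $B$ gives a smaller value at the same level.

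**Corollary 3.1.** *For the KL, $\chi^2$, squared Hellinger and Jensen–Shannon generators of [1], let $c_\phi=2/\phi''(1)$, which equals $2,1,4,4$ respectively. Then*
$$|\mathcal E_\mu(\mathcal A)|\le B_2^\star\le\frac1n\sum_i\sqrt{c_\phi\,\mathbb E[\Delta L_i^2]\,I_\phi(\Delta L_i;U_i)},$$
*and no smaller constant is valid. The disintegrated inequality holds with $B_0^\star$. The bounds of [1, Theorems 3.1 and 4.1, Corollaries 3.1–3.2] are at least $B_2^\star$, and those of [1, Theorems 3.2–3.3] are at least $B_0^\star$.*

The oracle term $|\mathbb EG_i|$ and the boundedness assumption in [1] are therefore unnecessary, and the Jensen–Shannon constant drops from 16 to 4. The KL inequality is already recorded in [10, Section 4], and comparisons of this kind between divergences are classical [12]. For us, the corollary ensures that a lower bound on $B_k^\star$ applies to the bounds of [1].

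## 4 Optimal Certified Rates

### 4.1 Median Estimation

Let $\mathcal Z=\mathcal W=[-\frac12,\frac12]$ and $\ell(w,z)=|w-z|\in[0,1]$. For $s\in(0,1]$, let $\mathcal P_s$ be the set of distributions on $\mathcal Z$ whose density satisfies
$$\tfrac12\le p\le2,\qquad |p(z)-p(z')|\le|z-z'|^s .$$
Write $w^*$ for the median of $\mu$ and $\mathrm{Exc}=\mathbb EL_\mu(W)-L_\mu(w^*)$. The minimax value of $\mathrm{Exc}$ is of order $1/n$ (Lemma A.1).

A generalization bound guarantees that the expected population risk is at most the expected training risk plus the bound. Accordingly, define
$$\mathrm{Cert}_k=\mathbb EL_S(W)+B_k^\star-L_\mu(w^*),\qquad \mathcal C_k(n,s)=\inf_{\mathcal A}\sup_{\mu\in\mathcal P_s}\mathrm{Cert}_k .$$
This is the best excess risk that any $f$-information bound at level $k$ can certify for any learner.

**Theorem 4.1.** *Fix $s\in(0,1]$ and let $n$ be sufficiently large.*

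*(i) If $s<1/2$, then*
$$\mathcal C_k(n,s)\asymp n^{-2/(3-ks)}\qquad\text{for }k=0,1,2 .$$

*(ii) If $s>1/2$, then*
$$\mathcal C_0(n,s)\asymp n^{-2/3},\qquad c\,n^{-4s/(1+3s)}\le\mathcal C_1(n,s)\le C\,n^{-2/(3-s)},\qquad \mathcal C_2(n,s)\asymp n^{-1}.$$

For example, at $s=1/4$ the three rates are $n^{-2/3}$, $n^{-8/11}$ and $n^{-4/5}$. The loss difference certifies the minimax rate once the density has more than half a derivative, whereas the loss pair does so only at $s=1$. Since the classes are nested, $\mathcal C_2(n,\frac12)=n^{-1+o(1)}$.

The proof also locates the bounds of [1]. Their Theorem 3.1 attains the order of $\mathcal C_2$ for $s<1/2$, and comes within a factor $\sqrt{\log n}$ for $s>1/2$. Their Hellinger and Jensen–Shannon bounds attain $n^{-2/3}$ and cannot do better. The unconditional versions in Corollary 3.1 have the same order as the KL bound.

### 4.2 Lower Bounds for Every Learner

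**Theorem 4.2.** *There is $\delta_0=\delta_0(s)>0$ such that the following holds. If $0<\delta\le\delta_0$ and a learner satisfies $\mathbb E(W-w^*)^2\le\delta^2$ for all $\mu\in\mathcal P_s$, then, with suprema over $\mathcal P_s$,*
$$\begin{aligned}
\sup B_0^\star&\ge c\,\delta^{-1}/n&&\text{for }0<s\le1,\\
\sup B_1^\star&\ge c\,\delta^{-(1-s)/\max\{1,2s\}}/n&&\text{for }0<s<1,\\
\sup B_2^\star&\ge c\,\delta^{2s-1}/n-C\,\delta^{s+1/2}/\sqrt n&&\text{for }0<s<1/2 .
\end{aligned}$$

*Proof Sketch.* For level 2, take a density close to $1+\epsilon\sin(\omega|z|)$, with $\omega\asymp1/\delta$ and $\epsilon\asymp\delta^s$. Apply (2) to the test $\sin(\omega G_i)$. An accurate learner must respond to the proportion of points on each side of zero. This response shifts the phase of the ripple in the loss difference and contributes order $\epsilon^2\omega/n$ to the mean of the test.

The learner might cancel this contribution by also responding to the empirical Fourier coefficients of its sample. We prevent this by randomizing the four coefficients that the test can see. Integration by parts then bounds their total effect by $O(1/n)$. This is negligible when $\epsilon^2\omega\to\infty$, that is, when $s<1/2$. The complete proof is in Appendix C.1. ∎

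Integration by parts against a prior comes from fingerprinting and score attacks [14–16] and from the van Trees inequality [17]. What is new here is the oscillating family and the control of cancellation, which is needed because the test sees only a loss difference.

### 4.3 Matching Upper Bounds

**Theorem 4.3.** *Let $s\ne1/2$ and $\mu\in\mathcal P_s$, and let $W$ be the sample median of an odd number $n\ge9$ of points. Then*
$$\mathrm{Adv}_k\le C\,n^{-(1+\min\{ks,1\})/2}\qquad\text{for }k=0,1,2 .$$
*Moreover, $\|r_i^{(0)}\|_2^2\le C/n$ and $\|r_i^{(2)}\|_2^2\le C(n^{-1-2s}+n^{-2}\log n)$.*

The learner is deterministic and no noise is added to the losses. Together with Theorem 4.2, this determines the bounds for learners that attain the minimax rate.

**Corollary 4.1.** *Let $s<1/2$ and $K>0$. For large $n$, every learner with $\sup_{\mathcal P_s}\mathrm{Exc}\le K/n$ satisfies*
$$\sup_{\mathcal P_s}\mathcal E_\mu(\mathcal A)\le\frac{K+C}{n},\qquad \sup_{\mathcal P_s}B_k^\star\ge c_{s,K}\,n^{-(1+ks)/2}\quad(k=0,1,2).$$
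*For odd $n$, the sample median attains these orders and has $\sup_{\mathcal P_s}I(\Delta L_i;U_i)\asymp n^{-1-2s}$.*

## 5 Other Related Works and Limitations

Slow rates of hypothesis-based bounds are known for particular estimators of a mean; see [11, 18]. Our level-0 result covers all learners. It also applies to the standard CMI bound [4], because $\sqrt{2I(W;U\mid\widetilde Z)/n}\ge\mathrm{Adv}_0\ge B_0^\star$ by Pinsker's inequality and the independence of the bits. Bounds of the type in [13] follow from Theorem 3.1 by Hölder's inequality.

Our lower bounds concern the raw losses used in [1] and bounds that are valid for every learning problem. They do not cover binarized losses [19], compressed hypotheses [20] or noisy losses [10]. Nor do they cover losses centered at the population minimizer, as in [18]. Indeed, for the sample median, centering makes the second moment $O(1/n)$, and the bound on $\mathbb Er^2$ for $(W,\widetilde Z_i)$ in Appendix C.2 then gives the rate $1/n$. Thus changing the statistic can repair the rate, while changing $f$ cannot.

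We have not determined the exponent of $\mathcal C_1$ for $1/2<s<1$ or the exact order of $\mathcal C_2$ at $s=1/2$. The rates are proved only for the absolute loss.

## References

[1] Z. Wang and Y. Mao. Generalization bounds via conditional $f$-information. NeurIPS, 2024. arXiv:2410.22887.

[2] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[3] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[4] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[5] F. Hellström and G. Durisi. A new family of generalization bounds using samplewise evaluated CMI. NeurIPS, 2022.

[6] Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. ICML, 2023.

[7] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

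[8] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

[9] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni and D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

[10] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

[11] Y. Lu, M. Frey, M. Kuijper and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.

[12] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. IEEE Trans. Inf. Theory, 2000.

[13] J. Jiao, Y. Han and T. Weissman. Dependence measures bounding the exploration bias for general measurements. ISIT, 2017.

[14] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

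[15] G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.

[16] T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[17] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[18] X. Wu, J. H. Manton, U. Aickelin and J. Zhu. Fast rate generalization error bounds: variations on a theme. ITW, 2022.

[19] Y. Dong, H. Guo, T. Gong, W. Wen and C. Li. Exactly tight information-theoretic generalization bounds via binary Jensen–Shannon divergence. ICML, 2025.

[20] M. Sefidgaran, K. Nadjahi and A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS, 2025.

## A Technical Lemmas

**Lemma A.1.** *In the setting of Section 4, the following hold for every learner and every $\mu\in\mathcal P_s$.*

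*(a) $\frac12(w-w^*)^2\le L_\mu(w)-L_\mu(w^*)\le2(w-w^*)^2$.*

*(b) $\frac1{16}\mathrm{Adv}_k\le B_k^\star\le\mathrm{Adv}_k$ for $k=1,2$, and $\frac1n\sum_i\mathbb E|\Delta L_i\,r_i^{(0)}|\le B_0^\star\le\mathrm{Adv}_0$.*

*(c) $\mathbb EL_S(W)\ge L_\mu(w^*)-C/n$, and $\max\{\mathrm{Exc},\,B_k^\star-C/n\}\le\mathrm{Cert}_k\le\mathrm{Exc}+2B_k^\star$.*

*In addition, (d) $\inf_{\mathcal A}\sup_{\mathcal P_s}\mathrm{Exc}\asymp1/n$.*

*Proof.* (a) We have $L_\mu''=2p\in[1,4]$ and $L_\mu'(w^*)=0$.

(b) Given $(W,Z_i)$, the ghost loss has density at most 4. Hence $P(|\Delta L_i|\le t)\le8t$ and $\mathbb E|\Delta L_i|\ge1/16$. Now use $|\Delta L_i|\le1$ and Theorem 3.1.

(c) Let $F$ be the distribution function of $\mu$. The order statistic $\hat w=Z_{(\lceil n/2\rceil)}$ minimizes $L_S$. Since $|\hat w-w^*|\le2|F(\hat w)-\frac12|$ and $F(\hat w)$ is a uniform order statistic, $\mathbb E(\hat w-w^*)^2\le C/n$. Convexity gives
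$$L_S(W)\ge L_S(\hat w)\ge L_S(w^*)-|L_S'(w^*)|\,|\hat w-w^*| .$$
As $\mathbb EL_S'(w^*)^2=1/n$, Cauchy–Schwarz proves the first claim. The rest follows from $\mathrm{Cert}_k=\mathrm{Exc}-\mathcal E_\mu(\mathcal A)+B_k^\star$ and $|\mathcal E_\mu(\mathcal A)|\le B_k^\star$.

(d) The estimator $\hat w$ gives the upper bound. The densities $1\pm z/\sqrt n$ lie in $\mathcal P_s$, their medians differ by at least $1/(8\sqrt n)$, and their $n$-fold products have KL divergence at most 1. By Pinsker's inequality, the two errors of any test sum to at least $1-2^{-1/2}$. Le Cam's two-point argument and (a) give the lower bound. ∎

**Lemma A.2.** *Let $s\neq1/2$ and $\gamma=\min\{2s,1\}$. Let $\bar p:\mathbb R\to[0,2]$ satisfy $|\bar p(z)-\bar p(z')|\le|z-z'|^s$, and let $J$ be an interval of length at most 1. Then $g=(\mathbb 1_J\bar p)*\bar p$ satisfies*
$$\|g(\cdot+u)-g\|_\infty\le C(u+|J|u^\gamma)\qquad\text{for }0<u\le2 .$$

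*Proof.* We use the classical argument behind Marchaud's inequality. Write $\mathsf d_uf=f(\cdot+u)-f$. Then $\mathsf d_u^2g=\mathsf d_u(\mathbb 1_J\bar p)*\mathsf d_u\bar p$, so
$$\|\mathsf d_u^2g\|_\infty\le(|J|u^s+4u)\,u^s .$$
Choose $N\ge0$ with $1<2^Nu\le2$. Iterating $\mathsf d_u=\frac12\mathsf d_{2u}-\frac12\mathsf d_u^2$ and using $0\le g\le4$ gives
$$\|\mathsf d_ug\|_\infty\le4\cdot2^{-N}+\sum_{l=0}^{N-1}2^{-l}\big(|J|(2^lu)^{2s}+4(2^lu)^{1+s}\big)\le C(u+|J|u^\gamma).\qquad∎$$

**Lemma A.3.** *Let $\omega\ge1$, $\chi(z)=\max\{-1,\min\{1,\omega z\}\}$, and*
$$K_w(z)=\sin(\omega|z-w|)-\chi(z)\sin(\omega(z-w)).$$
*If $\mu$ has density at most 2, then $Y=\sup_w|(\mu_n-\mu)K_w|/(1+\omega|w|)$ satisfies $\mathbb EY^2\le C/(n\omega)$ with an absolute constant $C$.*

*Proof.* For $t\ge1/\omega$ and $|w|\le t$, we have $K_w=\mathrm{Im}(e^{-\mathrm i\omega w}f_w)$, where
$$f_w(z)=e^{\mathrm i\omega z}\big[(1-\chi(z))\mathbb 1_{|z|\le t}-2\cdot\mathbb 1_{-t\le z<w}\big].$$
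Symmetrization with independent fair signs $\varepsilon_i$ gives
$$\mathbb E\sup_{|w|\le t}|(\mu_n-\mu)f_w|^2\le\frac4{n^2}\,\mathbb E\sup_{|w|\le t}\Big|\sum_i\varepsilon_if_w(Z_i)\Big|^2 .$$
Condition on the sample and sort its points in $[-t,t]$. The first term of $f_w$ contributes one fixed sum. The second contributes partial sums of independent, centered, bounded variables. By Doob's $L^2$ inequality, the right side is at most $Cn^{-2}\,\mathbb E\#\{i:|Z_i|\le t\}\le Ct/n$.

Taking $t=2^l/\omega$ for $l\ge0$ yields $\mathbb EY^2\le\sum_{l\ge0}4^{1-l}\,C2^l/(n\omega)$, which proves the claim. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.1

By (1), $I_{\phi^u}(O;\sigma)=\mathbb E(|r|-u)_+$. For any coupling $(X,R)$ of the laws of $|D|$ and $|r|$,
$$R\,\mathbb 1_{X>t}\le u\,\mathbb 1_{X>t}+(R-u)_+ .\tag{3}$$
Taking expectations, minimizing over $u$ and integrating over $t$ gives $\mathbb E[XR]\le B^\star$. The original coupling and the independent coupling give the two lower bounds on $B^\star$. Since $|\mathbb E\sigma D|=|\mathbb EDr|$ and $B^\star$ is nondecreasing in $(x_\phi)_\phi$, it is an $f$-information bound.

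Now let $V$ be uniform on $(0,1)$, and put $X=q_{|D|}(V)$ and $R=q_{|r|}(V)$. Up to a null set, $\{X>t\}=\{V>v\}$ for some $v$. Equality holds in (3) for $u=q_{|r|}(v)$, where we take $u=v$ if $v\in\{0,1\}$. Hence $B^\star=\mathbb E[XR]$ for this coupling.

It remains to realize this value as a generalization error. Let an instance be $Z=(V,\xi)$, with $\xi\in\{\pm1\}$ and $\mathbb E[\xi\mid V]=q_{|r|}(V)$. The learner outputs $W=S$. For $w=((v_j,\xi_j))_{j\le n}$ and $z=(v,\xi)$, set
$$\ell(w,z)=\max_jq_{|D|}(v_j)-\xi\,q_{|D|}(v)\,\mathbb 1\{z\text{ is an entry of }w\}\ \ge0 .$$
Almost surely $G_i=\xi_iq_{|D|}(V_i)$. Thus $\mathcal E_\mu(\mathcal A)=B^\star$, and $|\Delta L_i|$ has the law of $|D|$.

Moreover, $\Delta L_i$ is a function of $(V_i,\sigma_i\xi_i)$, and
$$\mathbb E[\sigma_i\mid V_i,\sigma_i\xi_i]=\sigma_i\xi_i\,q_{|r|}(V_i).$$
By (1) and data processing, $I_\phi(\Delta L_i;U_i)\le I_\phi(O;\sigma)$ for every $\phi$. The validity and monotonicity of $B$ now give $B\ge B^\star$. ∎

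### B.2 Proof of Corollary 3.1

The four second derivatives $\phi''(x)$ are $1/x$, $2$, $x^{-3/2}/2$ and $1/(x(1+x))$. Each is convex, so $\psi_\phi''\ge\phi''(1)$ on $[0,1)$. Also, $\psi_\phi(t)/t^2$ extends continuously to $[0,1]$, with value $1/c_\phi$ at zero. Therefore
$$t^2/c_\phi\le\psi_\phi(t)\le Ct^2 .\tag{4}$$
Cauchy–Schwarz gives $B^\star\le\|D\|_2\|r\|_2\le\sqrt{c_\phi\,\mathbb E[D^2]\,I_\phi}$, and the same holds given $\widetilde Z_i$. The construction in B.1, with $|D|\equiv1$ and $|r|\equiv t\downarrow0$, shows that $c_\phi$ is optimal.

Each listed bound from [1, Section 3] dominates the corresponding square root, as one sees by dropping nonnegative terms. For [1, Theorem 4.1], use the quantile coupling. For any truncation level $t$ and conjugate exponents $\alpha,\beta$,
$$B^\star=\mathbb E[XR]\le\|X\mathbb 1_{X\le t}\|_2\sqrt{2I(\Delta L_i;U_i)}+\|X\mathbb 1_{X>t}\|_\beta\|R\|_\alpha .$$
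By (1), $\mathbb ER^\alpha$ is the $f$-information generated by $|x-1|^\alpha$. Hölder's inequality gives $\|X\mathbb 1_{X>t}\|_\beta\le P(X>t)^{(q-1)/(q\beta)}\|X\|_{q\beta}$ for $q\ge1$. The right side is thus at most their bound. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.2

We bound each supremum from below by an average over a prior on $\mu$, and expectations in this subsection include the prior.

Let $\xi_0,\dots,\xi_4$ be independent with density $\zeta(x)=\cos^2(\pi x/2)\mathbb 1_{|x|\le1}$. This density is $C^1$, and $\int\zeta'^2/\zeta=\pi^2$. For a scale $\lambda>0$, put $\theta=\lambda\xi_0$ and $Q_0=-\zeta'(\xi_0)/(\lambda\zeta(\xi_0))$. Then
$$\mathbb E[\theta Q_0]=1,\qquad\|Q_0\|_2=\pi/\lambda .\tag{5}$$

**Step 1: Level 0.** Fix Lipschitz probability densities $u_+$ and $u_-$ supported on $[\frac1{16},\frac18]$ and $[-\frac12,-\frac38]$ respectively. Let $\lambda=2\pi\delta$ and $p_\theta=1+\theta(u_+-u_-)$. For small $\delta$, we have $\lambda\le1/64$, and this density lies in $\mathcal P_s$ with median $\theta$. Define
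$$H(w,z,z')=h(w)\,\frac{u_+(z)u_-(z')-u_-(z)u_+(z')}{p_\theta(z)p_\theta(z')},\qquad h(w)=w\,\mathbb 1_{|w|\le2\lambda}.$$

Suppose the fraction is nonzero at $\widetilde Z_i$. Then $[-2\lambda,2\lambda]$ lies strictly between the two points. As a function of $w$, the loss difference has slope $\pm2$ between them and is constant on each side. Hence $H_i$ is a function of $O_i^{(0)}$. Also, $|\Delta L_i|\ge\frac14-4\lambda\ge\frac18$ whenever $H_i\ne0$, so $|H_i|\le C\lambda|\Delta L_i|$.

Averaging $H$ over $z'$ gives $h(w)\,\partial_\theta\log p_\theta(z)$. Since $|h(W)-\theta|\le|W-\theta|$, integration by parts in $\theta$ and (5) give
$$\sum_i\mathbb EH(W,Z_i,Z_i')=\mathbb E[h(W)Q_0]\ge1-\pi\delta/\lambda=\tfrac12 .$$
By (2) and Lemma A.1(b), the prior average of $B_0^\star$ is at least $c/(n\delta)$.

**Step 2: The oscillating family.** Let $s<1$, and let $\rho\in(0,1)$ be a small absolute constant, fixed in Step 3. Set
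$$\lambda=\delta/\rho,\qquad\omega=\min\big\{\rho^2/\delta,\ (\rho^5/\delta)^{1/(2s)}\big\},\qquad\epsilon=\rho\,\omega^{-s}.$$
For $\delta$ small enough in terms of $\rho$ and $s$,
$$\omega\lambda\le\rho,\qquad\lambda\le\rho^2\epsilon^2,\qquad\epsilon\le\rho,\qquad1/\omega\le\rho\epsilon,\qquad\epsilon/\omega\le\rho\lambda .\tag{6}$$
The first two hold by the choice of $\omega$. The next two hold because $\omega\to\infty$ and $s<1$. The last holds because $\delta\asymp\omega^{-\max\{1,2s\}}$ and $1+s>\max\{1,2s\}$. In Steps 2–5, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\rho$.

With $\chi$ as in Lemma A.3, define on $\mathcal Z$
$$T(z)=\big(\cos\omega z,\ \sin\omega z,\ \chi(z)\cos\omega z,\ \chi(z)\sin\omega z\big),\qquad p_{a,\eta}\propto\exp\big(a\chi+\langle\eta,T\rangle\big).$$
Let $N_+(\eta)$ and $N_-(\eta)$ be the integrals of $e^{\langle\eta,T\rangle}$ over the right and left halves of $\mathcal Z$, and let $b(\eta)=\frac12\log(N_+/N_-)$. Writing $e_l$ for the coordinate vectors, the prior is
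$$\eta=\epsilon e_4+\rho\epsilon\,(\xi_1,\dots,\xi_4),\qquad a=\theta-b(\eta).$$

On its support, $e^{\langle\eta,T\rangle}=1+\epsilon T_4+O(\rho\epsilon)$. Over the right and left halves,
$$\int_\pm T=O(1/\omega),\qquad\int_\pm T\,T_4=\tfrac14(0,\pm1,0,1)+O(1/\omega).$$
By (6), it follows that $N_\pm=\frac12+O(\rho\epsilon)$ and $\nabla N_\pm=\frac\epsilon4(0,\pm1,0,1)+O(\rho\epsilon)$. Hence $a=O(\rho\epsilon)$ and
$$p_{a,\eta}=1+\epsilon T_4+O(\rho\epsilon),\qquad\nabla b=\tfrac\epsilon2e_2+O(\rho\epsilon).\tag{7}$$

The exponent defining $p=p_{a,\eta}$ is $O(\epsilon)$ and is $O(\epsilon\omega)$-Lipschitz. Therefore
$$|p(z)-p(z')|=O\big(\epsilon\min\{1,\omega|z-z'|\}\big)=O(\rho)\,|z-z'|^s,$$
and the prior is supported on $\mathcal P_s$ when $\rho$ is small.

Since $\chi(z)$ is the sign of $z$ for $|z|\ge1/\omega$,
$$\frac{\mu(Z>0)}{\mu(Z<0)}=e^{2a+2b(\eta)}\big(1+O(\epsilon/\omega)\big)=e^{2\theta}\big(1+O(\epsilon/\omega)\big).$$
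Thus $\int_0^{w^*}p=\mu(Z>0)-\frac12=\frac12\tanh\theta+O(\epsilon/\omega)$. Using $p=1+O(\epsilon)$ and (6), we get $w^*=\theta/2+O(\rho\lambda)$. The accuracy assumption, with $\delta=\rho\lambda$, then gives
$$\|W-\theta/2\|_2=O(\rho\lambda),\qquad\|W\|_2=O(\lambda).\tag{8}$$

**Step 3: A correlation that no learner can cancel.**

**Lemma C.1.** *Let $\Psi(w)=\Psi(w;a,\eta)\in\mathbb R^4$ and its $\eta$-derivatives be continuous. Suppose that for some number $A\ge\epsilon/2$, on the support of the prior:*

1. *$\Psi$ is $O(A\omega)$-Lipschitz in $w$;*
2. *$\mathrm{div}_\eta\Psi$ is $O(\omega)$-Lipschitz in $w$;*
3. *$\Psi_2(w)-\Psi_2(0)=A\omega w\,(1+O(\rho))$ for $|w|\le\lambda$.*

*Then*
$$\mathbb E\big\langle\Psi(W),(\mu_n-\mu)T\big\rangle=\frac{A\epsilon\omega}{4n}\big(1+O(\rho)\big).$$

*Proof.* Given $(a,\eta)$, the vector $(\mu_n-\mu)T$ has mean zero. We may therefore subtract $\Psi(0)$ and assume $\Psi(0)\equiv0$. By (8),
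$$\big\||\Psi(W)|\big\|_2=O(A\omega\lambda),\qquad\|\mathrm{div}_\eta\Psi(W)\|_2=O(\omega\lambda).$$

At fixed $a$, the $\eta$-gradient of the log-likelihood of $S$ is $n(\mu_n-\mu)T$. The prior density of $(a,\eta)$ is proportional to
$$\zeta\Big(\frac{a+b(\eta)}\lambda\Big)\prod_{l=1}^4\zeta\Big(\frac{\eta_l-\epsilon\mathbb 1_{l=4}}{\rho\epsilon}\Big),$$
which is $C^1$ with compact support. Its logarithmic derivative in $\eta_l$ is $-(Q_0\,\partial_lb+Q_l)$, where $Q_l=-\zeta'(\xi_l)/(\rho\epsilon\,\zeta(\xi_l))$ and $\|Q_l\|_2=\pi/(\rho\epsilon)$. The kernel $P_{W|S}$ does not depend on $(a,\eta)$. Integration by parts in $\eta$, at fixed $(a,S,W)$, therefore gives
$$n\,\mathbb E\langle\Psi(W),(\mu_n-\mu)T\rangle=\mathbb E\big[Q_0\langle\Psi(W),\nabla b\rangle\big]+\sum_{l=1}^4\mathbb E[Q_l\Psi_l(W)]-\mathbb E\,\mathrm{div}_\eta\Psi(W).$$

The second term is $O(A\omega\lambda/(\rho\epsilon))$ and the third is $O(\omega\lambda)$. Both are $O(\rho A\epsilon\omega)$, because $\lambda\le\rho^2\epsilon^2$ and $A\ge\epsilon/2$.

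By (5) and (7), the first term equals $\frac\epsilon2\mathbb E[Q_0\Psi_2(W)]+O(\rho A\epsilon\omega)$. Comparing $\Psi_2(W)$ with $\Psi_2(\theta/2)$, assumptions 1 and 3 and (8) give
$$\|\Psi_2(W)-A\omega\theta/2\|_2=O(\rho A\omega\lambda).$$
By (5), $\mathbb E[Q_0\Psi_2(W)]=A\omega/2+O(\rho A\omega)$, which proves the lemma. ∎

Fix $\rho$ small enough for Step 2 and so that the factor $1+O(\rho)$ is at least $1/2$ in the two applications below.

**Step 4: Level 1.** Let $H(w,z,z')=\cos(\omega|w-z|)-\cos(\omega|w-z'|)$. This is a function of the loss pair and is bounded by 2. Since cosine is even,
$$\frac1n\sum_i\mathbb EH(W,Z_i,Z_i')=\mathbb E\langle\Psi(W),(\mu_n-\mu)T\rangle,\qquad\Psi(w)=(\cos\omega w,\ \sin\omega w,\ 0,\ 0).$$
Lemma C.1 applies with $A=1$. By (2), the prior average of $\mathrm{Adv}_1$ is at least $\epsilon\omega/(16n)$. Since $\epsilon\omega\asymp\delta^{-(1-s)/\max\{1,2s\}}$, Lemma A.1(b) gives the second claim.

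**Step 5: Level 2.** Let $s<1/2$, so that $\omega\asymp1/\delta$ and $\epsilon\asymp\delta^s$. Take
$$H(w,z,z')=\sin\big(\omega(|w-z'|-|w-z|)\big),$$
and define
$$\mathsf s(w)=\int\sin(\omega|z-w|)\,d\mu(z),\qquad\mathsf c(w)=\int\cos(\omega(z-w))\,d\mu(z).$$
The average of $H$ over $z'$ is
$$\mathsf s(w)\cos(\omega(z-w))-\mathsf c(w)\sin(\omega|z-w|)=\langle\Psi(w),T(z)\rangle-\mathsf c(w)K_w(z),$$
where $K_w$ is as in Lemma A.3 and
$$\Psi(w)=\big(\mathsf s(w)\cos\omega w,\ \ \mathsf s(w)\sin\omega w,\ \ \mathsf c(w)\sin\omega w,\ \ -\mathsf c(w)\cos\omega w\big).$$
By antisymmetry, this function of $z$ has $\mu$-mean zero. Hence
$$\frac1n\sum_i\mathbb EH(W,Z_i,Z_i')=\mathbb E\langle\Psi(W),(\mu_n-\mu)T\rangle-\mathbb E\big[\mathsf c(W)\,(\mu_n-\mu)K_W\big].\tag{9}$$

We check the assumptions of Lemma C.1 with $A=\epsilon/2$.

1. Under the uniform density, $\mathsf s$ and $\mathsf c$ are $O(1/\omega)$ and $O(1)$-Lipschitz. Since $p=1+O(\epsilon)$ and $1/\omega\le\epsilon$, under $\mu$ they are $O(\epsilon)$ and $O(\epsilon\omega)$-Lipschitz. Thus $\Psi$ is $O(\epsilon\omega)$-Lipschitz.
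2. The $\eta_l$-derivatives of $\mathsf s$ and $\mathsf c$ are the covariances of $T_l$ with their integrands. These are $O(1)$ and $O(\omega)$-Lipschitz in $w$.
3. By (7), $\mathsf s(0)=\frac\epsilon2+O(\rho\epsilon)$. As $\omega\lambda\le\rho$, the same estimate holds for $\mathsf s(w)$ when $|w|\le\lambda$, and there $\sin\omega w=\omega w(1+O(\rho))$.

The first term on the right of (9) is therefore at least $\epsilon^2\omega/(16n)$. By Lemma A.3, (6) and (8), the absolute value of the second is at most
$$O(\epsilon)\,\|Y\|_2\,\big\|1+\omega|W|\big\|_2=O\big(\epsilon/\sqrt{n\omega}\big).$$
Since $|H|\le1$, equation (2) and Lemma A.1(b) give the third claim. ∎

### C.2 Proof of Theorem 4.3

Write $n=2j+1$, and let $F$ be the distribution function of $\mu$. Given $W=w$, the ghost point has law $\mu$ and is independent of $Z_i$. The training point is the median with probability $1/n$ and lies on each side with probability $j/n$. Its conditional law is therefore an atom of mass $1/n$ at $w$ plus the measure $d_w(z)\,\mu(dz)$, where
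$$d_w(z)=\frac{j}{n(1-F(w))}+\tau(w)\,\mathbb 1_{z<w}\ \ge\ \frac jn,\qquad\tau(w)=\frac jn\cdot\frac{1-2F(w)}{F(w)(1-F(w))}.\tag{10}$$

Since $F(W)\sim\mathrm{Beta}(j+1,j+1)$,
$$\mathbb E\tau(W)=0,\qquad\|\tau(W)\|_4+\|W-w^*\|_4\le C/\sqrt n .\tag{11}$$
Indeed, the mean vanishes by symmetry. For $V\sim\mathrm{Beta}(m,m)$, we have $\mathbb E(1-2V)^4=3/((2m+1)(2m+3))$, which bounds $\|W-w^*\|_4$. For $\tau$, dividing the $\mathrm{Beta}(j+1,j+1)$ density by $v^4(1-v)^4$ gives a bounded multiple of the $\mathrm{Beta}(j-3,j-3)$ density, and the same formula applies.

**Level 0.** Consider the richer observation $(W,\widetilde Z_i)$, with posterior mean $r$. Outside the event $W\in\{\widetilde Z_{i,0},\widetilde Z_{i,1}\}$, which has probability $1/n$, Bayes' rule gives
$$|r|=\frac{|d_W(\widetilde Z_{i,0})-d_W(\widetilde Z_{i,1})|}{d_W(\widetilde Z_{i,0})+d_W(\widetilde Z_{i,1})}\le2|\tau(W)| .$$
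By Jensen's inequality and (11), $\|r_i^{(0)}\|_2^2\le\mathbb Er^2\le C/n$.

**Level 1.** By data processing, $\mathbb E|r_i^{(1)}|$ is at most the total variation distance between the law of $(Z_i-W,Z_i'-W)$ and its image under swapping the coordinates.

Extend $p$ by zero. By (10) and $\mathbb E\tau(W)=0$, this law is the sum of a measure of mass $1/n$, a swap-invariant measure, and the signed density
$$\mathbb 1_{y<0}\,\mathbb E\Big[\tau(W)\big(p(W+y)p(W+y')-p(w^*+y)p(w^*+y')\big)\Big].$$
We have $\int|p(w+y)-p(w^*+y)|\,dy\le5|w-w^*|^s$. Consequently,
$$\mathbb E|r_i^{(1)}|\le\frac1n+10\,\mathbb E\big[|\tau(W)|\,|W-w^*|^s\big]\le Cn^{-(1+s)/2}.$$

**Level 2.** Let $\gamma=\min\{2s,1\}$ and $h_w(x)=(\frac12+|w|-|x|)_+$. Let $\nu_w$ be the density of $|Z_i'-w|$. It lies in $[\frac12,4]$ on $(0,\frac12+|w|)$ and vanishes elsewhere.

In (10), the constant term contributes a swap-invariant measure on pairs. So does the $\tau$ term restricted to pairs with both points below $w$. Hence the density of $G_i$ given $W=w$ is
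$$g_w=\tfrac1n\nu_w+\tau(w)\kappa_w+(\text{an even function}),$$
where $\kappa_w$ comes from the pairs with $Z_i<w<Z_i'$:
$$\kappa_w(x)=\int_{J_w(x)}p(z)\,p(2w+x-z)\,dz,\qquad J_w(x)=\big[\max\{-\tfrac12,\,2w+x-\tfrac12\},\ \min\{w,\,w+x\}\big].$$

This interval may be empty. Its length is at most $h_w(x)$, and $|J_w(x)\triangle J_{w^*}(x)|\le3|w-w^*|$. Both arguments of $p$ in the integral lie in $\mathcal Z$, so we may replace $p$ by its continuous extension $\bar p$ that is constant on each side of $\mathcal Z$. Replacing $J_w(x)$ by $J_{w^*}(x)$ and then applying Lemma A.2 gives
$$|\kappa_w(x)-\kappa_{w^*}(x)|\le C\big(|w-w^*|+h_{w^*}(x)\,|w-w^*|^\gamma\big).$$

Let $o_w$ and $e_w$ be the odd and even parts of $g_w$, and put $o=\mathbb Eo_W$ and $e=\mathbb Ee_W$. Then $\Delta L_i$ has density $e$ on $[-1,1]$, and $r_i^{(2)}=(o/e)(\Delta L_i)$. By (11), $\mathbb E[\tau(W)\kappa_W]=\mathbb E[\tau(W)(\kappa_W-\kappa_{w^*})]$, so
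$$|o(x)|\le C\big(n^{-1}+h_{w^*}(x)\,n^{-(1+\gamma)/2}\big).\tag{12}$$
Integrating gives $\mathbb E|r_i^{(2)}|=\int|o|\le Cn^{-(1+\gamma)/2}$.

It remains to bound $\|r_i^{(2)}\|_2^2=\int o^2/e$. By (10),
$$g_w(x)\ge\frac1n\nu_w(x)+\frac jn\int\nu_w(y)\,\nu_w(y+x)\,dy .$$
Hence, almost everywhere on $\{h_w>0\}$,
$$e_w\ge c\,(n^{-1}+h_w),\qquad|o_w|\le C\,(n^{-1}+|\tau(w)|\,h_w),\tag{13}$$
and both functions vanish elsewhere. We split the integral into two regions.

- On $\{h_{w^*}>0\}$, we have $e\ge c(n^{-1}+h_{w^*})$, because $P(|W|\ge|w^*|)\ge\frac12$. By (12), this region contributes at most $C(n^{-2}\log n+n^{-1-\gamma})$.
- On $\{h_{w^*}=0\}$, Cauchy–Schwarz gives $o^2/e\le\mathbb E[o_W^2/e_W]$, with $0/0=0$. The integral of $h_W$ over this region is at most $(W-w^*)^2$. By (13) and (11), the contribution is at most $Cn^{-2}\log n+C\,\mathbb E[\tau(W)^2(W-w^*)^2]\le Cn^{-2}\log n$.

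Adding the two contributions completes the proof. ∎

### C.3 Proof of Theorem 4.1

**Upper bounds.** Let $\gamma_k=\min\{ks,1\}$. Output the median of the first $m$ points, where $m$ is odd, $9\le m\le n$ and $m\asymp n^{2/(3-\gamma_k)}$. For $i>m$, we have $r_i^{(k)}=0$. Lemma A.1 and Theorem 4.3 give
$$\mathrm{Cert}_k\le\frac Cm+C\,\frac mn\,m^{-(1+\gamma_k)/2}\le C\,n^{-2/(3-\gamma_k)} .$$

By (4), the bound of [1, Theorem 3.1] is at most $\frac Cn\sum_i\|r_i^{(2)}\|_2$, and those of [1, Theorems 3.2–3.3] are at most $\frac Cn\sum_i\|r_i^{(0)}\|_2$. The same calculation, with the $L^2$ estimates of Theorem 4.3, proves the claims made about them in Section 4.1.

**Lower bounds.** The bound $c/n$ follows from Lemma A.1(c) and (d). In all remaining cases, set $\beta=1-ks$, except that $\beta=(1-s)/(2s)$ when $k=1$ and $1/2<s<1$. Then $\beta>0$, and the claimed lower bound is $c\,n^{-2/(2+\beta)}$.

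Let $\delta=(c_1/n)^{1/(2+\beta)}$ for a small constant $c_1$, and suppose that some learner has $\sup\mathrm{Cert}_k\le\delta^2/2$. By Lemma A.1, $\mathbb E(W-w^*)^2\le\delta^2$ on $\mathcal P_s$. For large $n$, the same lemma gives
$$\sup B_k^\star\le\delta^2/2+C/n\le\delta^2 .$$

Now apply Theorem 4.2. When $k=2$, the ratio of its negative term to its positive term is at most $C\sqrt{n\delta^{3-2s}}=C\sqrt{c_1}$, which is below $1/2$ for small $c_1$. So in every case
$$\sup B_k^\star\ge c\,\delta^{-\beta}/n=(c/c_1)\,\delta^2,$$
with $c$ independent of $c_1$. Taking $c_1<c$ gives a contradiction. ∎

### C.4 Proof of Corollary 4.1

Lemma A.1(c) gives the bound on $\mathcal E_\mu(\mathcal A)$. For the lower bound, apply Theorem 4.2 with $\delta=\sqrt{2K/n}$. Its negative term has order $n^{-3/4-s/2}$, which is $o(n^{-1/2-s})$ because $s<1/2$.

Theorem 4.3 and Lemma A.1(b) give the matching upper bounds for the sample median. This learner is symmetric in its inputs, so (1) and (4) give
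$$\tfrac12\mathrm{Adv}_2^2\le I(\Delta L_i;U_i)\le C\|r_i^{(2)}\|_2^2 .$$
Taking suprema over $\mathcal P_s$ proves the last claim. ∎
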